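# Where the Few-Shot Regime Ends: A Sharp Support-Length Threshold for Predicting Stationary Gaussian Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning aims to shorten the trajectory needed to adapt to a new linear time-invariant (LTI) system. Huang and Michailidis (2026) certify such adaptation when the query states are aligned with the support prefix. Alignment fails when the support length $S$ is below the dimension $d$, and it holds after an unspecified polynomial burn-in. We locate the transition for stationary systems with isotropic Gaussian noise and spectral radius at most a fixed $\rho<1$. In the worst case over systems with eigenvalues $\lambda_1,\dots,\lambda_d$, it occurs at the *peak group delay*
$$\Lambda=\max_{|z|=1}\sum_{i=1}^d\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2},\qquad d\le\Lambda\le\frac{1+\rho}{1-\rho}\,d .$$

For every such spectrum, fixed $\varepsilon\in(0,1)$ and large $d$, we construct an environment in which every learner with $S\le(1-\varepsilon)\Lambda$ has next-step error $e^{\Omega(d)}$. This holds although the learner knows the true prior, and through it the transition matrix up to an exponentially small error. At $S=\lceil(1+\varepsilon)\Lambda\rceil$, least squares succeeds on every such system without any other task. The expected log-ratio of its risk to the noise floor is $O(1)$ for a fixed query horizon and $O(\sqrt d)$ for every horizon.

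## 1 Introduction

A standard way to calibrate a dynamical model is to fit it on the beginning of a trajectory and use it on the continuation. When related systems have been observed before, one hopes that a learned prior makes a short beginning sufficient.

Huang and Michailidis (2026) develop this idea in PBML-LTI, which learns a matrix-normal prior and updates it on a support prefix of $S$ transitions. Their support-to-query certificate scales with an alignment constant $\gamma$ that compares the query and support Gram matrices. They identify $S<d$ as the strict few-shot regime, where rank deficiency makes $\gamma$ infinite, and assign the weakly excited directions to the learned prior. For stable systems they obtain $\gamma\le3$ after a polynomial burn-in.

This leaves two questions. How short can the support be? And can a better prior, learned from more tasks, make it shorter?

We answer both in the worst case, for stationary trajectories with isotropic Gaussian noise, spectral radius at most a fixed $\rho<1$, and large $d$. There are three results.

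- **A lower bound with an oracle prior.** For every spectrum there is an environment in which all learners have exponentially large risk at the first query step whenever $S\le(1-\varepsilon)\Lambda$. Its mean has operator norm at most $1+\varepsilon$, and its tasks are exponentially close to that mean (Theorem 1).
- **An upper bound at the same threshold.** At $S=\lceil(1+\varepsilon)\Lambda\rceil$ and a fixed query horizon, least squares is within a constant factor of the noise floor in geometric mean. For bounded transition matrices, so is the PBML-LTI update with an untrained prior. No condition number or mixing time enters (Theorem 2).
- **An exact constant.** Over all systems of spectral radius at most $\rho$, the transition is at $S/d=(1+\rho)/(1-\rho)$ (Corollary 1). For $\rho=0.95$, the stability parameter in the PBML-LTI experiments, this is $39d$ steps.

## 2 Related Work

**Finite-sample identification.** Single-trajectory guarantees were developed by Faradonbeh et al. (2018), Simchowitz et al. (2018) and Sarkar and Rakhlin (2019). Jedra and Proutiere (2020) and Zhou and Tu (2026) sharpened them for stable systems. These results apply after a burn-in expressed through quantities such as $\sum_t\|A^t\|$, Gramian determinants or Jordan forms. We study trajectories of length proportional to $d$. We know of no earlier sharp constant for this prediction problem.

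**Hard linear systems.** Tsiamis and Pappas (2021) prove exponential lower bounds for parameter recovery, using degenerate noise and a chain that attenuates it. Our chain amplifies isotropic noise, and its parameters are essentially known. Tu et al. (2024) show that regression on one marginally stable trajectory can lose a factor of order $d$ against independent data. We use the same reduction from Bayes risk to an inverse Gram matrix as they and Mourtada (2022) do. Naeem et al. (2023) show that stable Jordan blocks produce exponentially large states and examine the effect on least squares.

**Rational bases and sampling.** Lossless cascades are classical in identification (Heuberger et al., 2005). The sum defining $\Lambda$ appears in asymptotic variance formulas for frequency-response estimates (Ninness and Hjalmarsson, 2004). Our lower bound adapts the dimension counting of Landau (1967) and Slepian (1978), using a multipole cancellation in the style of Greengard and Rokhlin (1987).

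**Determinants and prediction.** Telescoping log-determinants goes back at least to Lai and Wei (1982). Han et al. (2023) use stationarity to pass from cumulative to last-step risk. Barvinok (1999) relates Gaussian determinants to mixed discriminants. Our use of the inequality of Gurvits (2006) is close to the bounds for pairs of stable polynomials of Anari and Oveis Gharan (2017) and Straszak and Vishnoi (2017).

## 3 Problem Formulation

Each task evolves in $\mathbb R^d$ as
$$x_{t+1}=Ax_t+w_{t+1}.$$

**Assumption 1 (Stability).** The spectral radius of $A$ is at most $\rho<1$.

**Assumption 2 (Stationary Gaussian Trajectories).** The $w_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Given $A$, the process $(x_t)_{t\in\mathbb Z}$ is stationary, with covariance $\Gamma=\sigma^2\sum_{k\ge0}A^k(A^k)^\top$.

**Assumption 3 (Known Environment).** Task matrices are drawn i.i.d. from an environment, with independent noise sequences. The learner may use the environment and $\sigma$.

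These are special cases of Assumptions 1–3 of Huang and Michailidis. A known environment is the ideal outcome of meta-training, since other tasks then carry no further information. Only the lower bound uses Assumption 3.

A learner observes $x_0,\dots,x_S$ and returns a distribution $Q$ over matrices, possibly a point mass. Its support–query predictive risk at horizon $K$ is
$$R_K(Q)=\sigma^2d+\frac1K\sum_{t=S}^{S+K-1}\mathbb E_{A'\sim Q}\|(A'-A)x_t\|^2 .$$
The first term is the noise floor. With $G_S=\sum_{t=0}^{S-1}x_tx_t^\top$, the alignment constant is
$$\gamma=\inf\Big\{\gamma'>0:\ \frac1K\sum_{t=S}^{S+K-1}x_tx_t^\top\preceq\frac{\gamma'}{S}\,G_S\Big\}.$$
Both definitions agree with theirs. From a prior $\mathcal{MN}(W,I,V)$, the PBML-LTI update returns $\mathcal{MN}(M,I,\sigma^2H^{-1})$, where
$$H=G_S+\sigma^2V^{-1},\qquad M=\Big(\sum_{t=0}^{S-1}x_{t+1}x_t^\top+\sigma^2WV^{-1}\Big)H^{-1}.\tag{1}$$

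Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\kappa=(1+\rho)/(1-\rho)$. Integrals, norms of functions and arc lengths on the unit circle $\mathbb T$ use the uniform probability measure.

## 4 A Sharp Threshold for Support-to-Query Transfer

We define the threshold, build the hard environment, and state the supporting determinant estimates before the main results. All proofs are in Appendix A.

### 4.1 Peak Group Delay

For a multiset $\boldsymbol\lambda$ in the open unit disc, set
$$\tau(z)=\sum_i\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2}\quad(z\in\mathbb T),\qquad\Lambda=\max_{\mathbb T}\tau .$$
This $\tau$ is the group delay of the all-pass filter with poles $\boldsymbol\lambda$. Call $\boldsymbol\lambda$ *admissible* if it consists of $d$ points of modulus at most $\rho$ and is closed under conjugation. Each summand then has integral one and lies in $[1/\kappa,\kappa]$. Hence $d\le\Lambda\le\kappa d$.

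The intuition is a count in frequency. On an arc $\mathcal I$, the state can occupy about $\int_{\mathcal I}\tau$ dimensions, while a window of length $S$ resolves about $S|\mathcal I|$. The rank condition $S\ge d$ compares these numbers on the whole circle. The condition $S\ge\Lambda$ compares them on every arc.

### 4.2 The Hard Environment

Fix $\rho,\varepsilon\in(0,1)$ and an admissible spectrum. Split it into groups, each a real eigenvalue or a conjugate pair. Set one group aside, and let $A_*$ be a real normal matrix with those eigenvalues. Number the other groups $j=1,2,\dots$. They contain $n\ge d-2$ eigenvalues.

**A lossless cascade.** For group $j$, take a real controllable single-input pair with those eigenvalues. Choose coordinates in which its controllability Gramian is the identity, so that $T_jT_j^\top+b_jb_j^\top=I$. Complete $[T_j,b_j]$ to an orthogonal matrix, and connect the sections through scalar signals $\nu^j$:
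$$\begin{pmatrix}y^j_+\\ \nu^j\end{pmatrix}=\begin{pmatrix}T_j&b_j\\ r_j^\top&\theta_j\end{pmatrix}\begin{pmatrix}y^j\\ \nu^{j-1}\end{pmatrix}.$$
Eliminating the internal signals gives $y_+=Ty+b\nu^0$ on $\mathbb R^n$. A composition of orthogonal maps is orthogonal, so
$$TT^\top+bb^\top=I.\tag{2}$$

The matrix $T$ is block lower triangular with diagonal blocks $T_j$. For $j>k$, its $(j,k)$ block is $b_j\theta_{j-1}\cdots\theta_{k+1}r_k^\top$. Cramer's rule gives $|\theta_j|=|\det T_j|\le\rho$. Thus this block has norm at most $\rho^{j-k-1}$, and block $j$ of $b$ has norm at most $\rho^{j-1}$.

**A small gain per section.** Choose $\eta=\eta(\rho,\varepsilon)>0$ with
$$\sum_{l\ge1}(e^{\eta l}-1)\rho^{l-1}\le\varepsilon,\qquad e^{3\eta}\rho^{\varepsilon/3}\le1.\tag{3}$$
Let $D$ multiply block $j$ by $e^{\eta j}$. Summing over block subdiagonals gives $\|DTD^{-1}-T\|\le\varepsilon$. Since $e^\eta\rho<1$, the norm $\|Db\|$ is bounded in terms of $\rho$ and $\varepsilon$.

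**A task-specific readout.** For a fixed unit vector $\mathbf e$ and a precision $\alpha\ge1$ chosen in Appendix A.5, the environment is
$$A=\begin{pmatrix}DTD^{-1}&0\\ \mathbf e\,g^\top&A_*\end{pmatrix},\qquad g\sim\mathcal N(0,\alpha^{-1}I_n).\tag{4}$$
Every task has spectrum $\boldsymbol\lambda$, and the mean $W_\star$ has norm at most $1+\varepsilon$. The first $n$ coordinates $\xi_t$ of the state do not depend on $g$. We call them the *amplified cascade*.

### 4.3 Volume of the Support Gram Matrix

For $\alpha\ge0$, define
$$F_\alpha(S)=\mathbb E\log\det(\alpha I+G_S)-\log\det\Gamma .$$

**Lemma 1 (Concavity).** *Under Assumptions 1–2, suppose $F_\alpha(S_0)$ is finite. For $S\ge S_0$,*
$$F_\alpha(S+1)-F_\alpha(S)=\mathbb E\log\big(1+x_S^\top(\alpha I+G_S)^{-1}x_S\big),$$
*and this quantity is nonincreasing in $S$.*

**Proposition 1 (Volume Above the Threshold).** *Under Assumptions 1–2, if $S\ge\Lambda$, then*
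$$\mathbb E\det G_S\ge e^{-(S+d)}S^d\det\Gamma,\qquad F_0(S)\ge d\log S-CS,$$
*where $C$ is an absolute constant.*

**Proposition 2 (Volume Below the Threshold).** *Let $\sigma=1$ and $S_1=\lfloor(1-\varepsilon/2)\Lambda\rfloor$. There are $c_1>0$ and $d_0$, depending only on $\rho$ and $\varepsilon$, such that the amplified cascade satisfies*
$$F_1(S_1)\le-c_1d^2\qquad(d\ge d_0).$$

The cascade therefore gains log-volume of order $d^2$ within $O(d)$ steps. By concavity, the first of these steps contributes at least order $d$. That state lies exponentially far outside the ellipsoid determined by its predecessors.

### 4.4 Main Results

**Theorem 1 (Lower Bound with an Oracle Prior).** *Fix $\rho,\varepsilon\in(0,1)$. There are $c>0$ and $d_0$, depending only on $\rho$ and $\varepsilon$, with the following property. For every $d\ge d_0$ and every admissible spectrum, there is a Gaussian environment satisfying Assumptions 1–3 such that:*

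1. *Every task has that spectrum. The mean satisfies $\|W_\star\|\le1+\varepsilon$, and $\mathbb E\|A-W_\star\|_F^2\le e^{-cd}$.*
2. *For every $1\le S\le(1-\varepsilon)\Lambda$ and every possibly randomized learner, with probability at least $1-e^{-cd}$,*
$$R_K(Q)\ge\frac{\sigma^2e^{cd}}K\quad\text{and}\quad\gamma\ge\frac{e^{cd}}K\qquad\text{for all }K\ge1.$$

*The probability is over the task, its trajectory and the learner's randomness.*

The proof shows that every predictor of $Ax_S$ has squared error at least $\sigma^2e^{cd}$ with this probability. It therefore also covers nonlinear forecasts and the first step of any rollout.

**Theorem 2 (Upper Bound without Meta-Training).** *Fix any $A$ under Assumptions 1–2. Let $S\ge\Lambda+2$ and $K\ge1$, and put*
$$\mathcal B=\frac{S}{S-\Lambda}\,\min\Big\{K,\sqrt{\frac d{1-\rho}}\Big\}.$$
*For an absolute constant $C$, we have $\mathbb E\log(1+\gamma/S)\le C\mathcal B$. The update (1), with any fixed $W$ and $V\succ0$, satisfies*
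$$\mathbb E\log\frac{R_K(Q)}{\sigma^2d}\le\log\frac{C(S+\Delta)}d+C\mathcal B,\qquad\Delta=\|(A-W)V^{-1/2}\|^2 .$$
*Least squares satisfies the same bound with $\Delta=0$.*

For the untrained prior $W=0$, $V=I$, we have $\Delta=\|A\|^2$.

**Corollary 1 (Minimax Phase Transition).** *Fix $\rho\in(0,1)$ and $s>0$. Let $d\to\infty$ with $S=\lfloor sd\rfloor$ and $\log K=o(d)$. Under Assumption 2, define*
$$\mathcal M_d=\inf_{\text{learners}}\ \sup_A\ \mathbb E\log\frac{R_K(Q)}{\sigma^2d},$$
*where $A$ ranges over matrices of spectral radius at most $\rho$. Then*
$$\mathcal M_d=\begin{cases}\Omega(d),&s<\dfrac{1+\rho}{1-\rho},\\[2mm] O(\min\{K,\sqrt d\}),&s>\dfrac{1+\rho}{1-\rho}.\end{cases}$$
*The same holds under the additional restriction $\|A\|\le1+\varepsilon_0$, for any fixed $\varepsilon_0>0$.*

## 5 Evaluation of the Threshold

Expanding the Poisson kernels gives $\tau(e^{i\theta})=d+2\sum_{k\ge1}\operatorname{tr}(A^k)\cos k\theta$. Hence $\Lambda=d$ exactly when $A$ is nilpotent. The same expansion gives these values.

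| Spectrum | $\Lambda/d$ | Limit as $d\to\infty$ at $\rho=0.95$ |
|---|---|---|
| All zero | $1$ | $1$ |
| $\rho$ times the $d$-th roots of unity | $(1+\rho^d)/(1-\rho^d)$ | $1$ |
| Half at $\rho$, half at $-\rho$ | $(1+\rho^2)/(1-\rho^2)$ | about $19.5$ |
| All at $\rho$ | $(1+\rho)/(1-\rho)$ | $39$ |

The last three rows have the same spectral radius. The rank condition is asymptotically correct when the modes are spread evenly in frequency, and it can be far too optimistic when they cluster.

## 6 Discussion

### 6.1 Consequences for the Alignment Certificate

Theorem 1 is consistent with the conditional certificate of Huang and Michailidis, and it limits when the condition can hold. For subexponential $K$, no burn-in below $(1-\varepsilon)\kappa d$ can ensure $\gamma\le3$ uniformly over systems of spectral radius at most $\rho$. Rank deficiency does not explain this, since $G_S$ is almost surely invertible once $S\ge d$. Neither a different certificate nor more training tasks can remove the obstruction, because the risk itself is large under the true prior.

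Their route through Gram concentration also cannot establish the threshold. Take a nilpotent chain whose gain per link tends to infinity. After the coordinates are rescaled, its data matrix converges to a Gaussian Toeplitz matrix. Onatski and Kargin (2024) prove that the least eigenvalue of the corresponding sample covariance tends to zero when $d/S$ has a limit in $(0,1]$. So the event $G_S/S\succeq\Gamma/2$ can fail at every constant multiple of $\Lambda=d$.

### 6.2 Scope of the Assumptions

The norm restriction in Corollary 1 cannot be tightened to $\|A\|\le1$. In that case fact (F4) below gives $\|\Gamma\|=O(\sigma^2d^2)$ for fixed $\rho$, so even the zero predictor has polynomial expected risk.

Environment (4) is matrix-normal with singular covariance factors. It lies outside the working family $\mathcal{MN}(W,I,V)$ with $V\succ0$, whose members have full support and so are never almost surely stable. Also, $\Lambda$ is the threshold for the worst matrices with a given spectrum. We do not claim that all such matrices are hard.

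## 7 Conclusion

For stationary Gaussian LTI systems with a fixed stability margin, the worst-case few-shot regime ends at the peak group delay. Below it, a perfect prior cannot prevent exponentially large prediction error. Above it, no meta-training is needed to avoid that error.

Several questions remain open. The upper bound controls the expected logarithm of the risk, not the expected risk, and its $\sqrt d$ term for long horizons may be improvable. We have not determined the width of the critical window or the threshold for a nonstationary start.

## A Technical Appendix

Constants may change from line to line. In A.4 and A.5 they depend only on $\rho$ and $\varepsilon$, and $d$ is large. Elsewhere they are absolute.

### A.1 Auxiliary Results

We use four published facts.

**(F1) Clark (1972).** For $n$ points $\lambda_i$ in the open disc, let
$$B(z)=\prod_i\frac{z-\lambda_i}{1-\bar\lambda_iz},\qquad\mathcal H(\boldsymbol\lambda)=\Big\{\frac{p(z)}{\prod_i(1-\bar\lambda_iz)}:\deg p<n\Big\}\subset L^2(\mathbb T).$$
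The argument of $B(e^{i\theta})$ has derivative $\tau(e^{i\theta})$, so $B=1$ has $n$ solutions $z_k\in\mathbb T$, called *nodes*. The functions $(1-B(z))/(z-z_k)$ form an orthogonal basis of $\mathcal H(\boldsymbol\lambda)$ with squared norms $\tau(z_k)$. For $h_1,h_2\in\mathcal H(\boldsymbol\lambda)$,
$$\int h_1\bar h_2=\sum_k\frac{h_1(z_k)\overline{h_2(z_k)}}{\tau(z_k)}.$$

**(F2) Gurvits (2006).** Let $M_1,\dots,M_N$ be Hermitian positive semidefinite $N\times N$ matrices of trace one that sum to $I$. The coefficient of $t_1\cdots t_N$ in $\det\sum_kt_kM_k$ is at least $N!/N^N\ge e^{-N}$.

**(F3) Carbery and Wright (2001, Theorem 8).** A nonzero nonnegative polynomial $P$ of degree at most four in a standard Gaussian vector satisfies $\Pr(P\le t\,\mathbb EP)\le Ct^{1/4}$, in any dimension.

**(F4) Davies and Simon (2006).** If $T$ is $n\times n$, $|z|\ge\|T\|$ and $z\notin\operatorname{spec}T$, then
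$$\|(zI-T)^{-1}\|\le\frac{\cot(\pi/4n)}{\operatorname{dist}(z,\operatorname{spec}T)}.$$

Whiten the system by setting $\tilde x_t=\Gamma^{-1/2}x_t$, $\tilde X=[\tilde x_0,\dots,\tilde x_{S-1}]$ and $\tilde A=\Gamma^{-1/2}A\Gamma^{1/2}$. Define
$$\phi(z)=\sigma(I-z\tilde A)^{-1}\Gamma^{-1/2},\qquad f=\phi\phi^* .$$
Append $S$ zeros to the spectrum of $A$. The enlarged multiset has group delay $S+\tau$ and $N=S+d$ nodes $z_k$, which are closed under conjugation. Put
$$\tau_k=\tau(z_k),\qquad u_k=\frac{(z_k^t)_{t=0}^{S-1}}{\sqrt{S+\tau_k}},\qquad\Phi_k=\frac{f(z_k)}{S+\tau_k}.$$

**Lemma 2 (Finite Frequency Representation).** *Under Assumptions 1–2:*

*(a) $\mathbb E\tilde x_t\tilde x_s^\top=\int z^{s-t}f$ and $\operatorname{tr}f=\tau$.*

*(b) $\sum_ku_ku_k^*=I_S$, $\sum_k\Phi_k=I_d$, and*
$$\tilde X\overset{\mathrm{law}}=\sum_{k=1}^N\phi(z_k)\zeta_ku_k^*.\tag{5}$$
*Here $\zeta_k$ is a standard Gaussian vector, real at real nodes and circular complex otherwise. Conjugate nodes carry conjugate vectors, and the vectors are otherwise independent.*

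*(c) Thus $\tilde X$ can be realized as a linear function of at most $N$ independent real standard Gaussian vectors, called blocks. In each block, every minor of $\tilde X$ has degree at most two, and $\det(\alpha I+G_S)$ has degree at most four.*

*Proof.* Since $I-\tilde A\tilde A^\top=\sigma^2\Gamma^{-1}$,
$$f(z)=(I-z\tilde A)^{-1}+(I-\bar z\tilde A^\top)^{-1}-I\qquad(z\in\mathbb T).$$
Taking Fourier coefficients and traces proves (a), because the spectrum is closed under conjugation.

For $0\le t<S$, the function $z^t$ and the entries of $z^t\phi$ lie in the space $\mathcal H$ of the enlarged multiset. By (F1), $\sum_ku_ku_k^*=I$ and
$$\mathbb E\tilde x_t\tilde x_s^\top=\sum_kz_k^{s-t}\Phi_k\qquad(0\le s,t<S).$$
The right side of (5) is real, centered and Gaussian with this covariance. This proves (b).

Each real node or conjugate pair contributes a matrix of rank at most two. A determinant $\det(M+tR)$ has degree at most $\operatorname{rank}R$ in $t$. Apply this to the minors of $\tilde X$ and of $[\sqrt\alpha I,\Gamma^{1/2}\tilde X]$. The Cauchy–Binet formula then gives (c). ∎

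**Lemma 3 (Logarithms of Block Polynomials).** *Let $P$ be a nonzero nonnegative polynomial in at most $N$ independent standard Gaussian blocks, of degree at most four in each. Let $\mathbb E_j$ integrate block $j$ only. Then:*

*(a) $\mathbb E_j\exp\big(\tfrac15|\log(P/\mathbb E_jP)|\big)\le C$ almost surely.*

*(b) $\mathbb E\log P\ge\log\mathbb EP-CN$.*

*(c) $\Pr(|\log P-\mathbb E\log P|\ge t)\le2\exp(-\min\{t^2/N,t\}/C)$.*

*Proof.* Part (a) follows from (F3) for the lower tail and Markov's inequality for the upper tail.

Let $\mathcal F_j$ be generated by the first $j$ blocks. Applying (a) to the polynomial $P_j=\mathbb E[P\mid\mathcal F_j]$ gives $\mathbb E\log P_j\ge\mathbb E\log P_{j-1}-C$. Summing over $j$ proves (b).

By (a), $|\mathbb E_j\log P-\log\mathbb E_jP|\le C$. The martingale differences $\mathsf d_j=\mathbb E[\log P-\mathbb E_j\log P\mid\mathcal F_j]$ therefore satisfy $\mathbb E[e^{|\mathsf d_j|/5}\mid\mathcal F_{j-1}]\le C$, by (a) and Jensen's inequality. Bernstein's inequality for martingales proves (c). ∎

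**Lemma 4 (Localization on an Arc).** *Let $\boldsymbol\lambda$ be a nonempty multiset in $\{|z|\le\rho\}$. Let $\mathcal I$ be a closed arc, $\delta\in(0,1)$, and $p\ge1$ an integer. Then $\mathcal H(\boldsymbol\lambda)$ has a subspace of dimension at least $\int_{\mathcal I}\tau-9p/\delta$ on which*
$$|h(z)|\le4\sqrt\kappa\,\delta^{-1}2^{-p}\|h\|\qquad\text{for }z\in\mathbb T\text{ with }\operatorname{dist}(z,\mathcal I)\ge\delta .$$

*Proof.* The arc contains at least $\int_{\mathcal I}\tau-1$ nodes. Consider
$$h(z)=(1-B(z))\sum_{z_k\in\mathcal I}\frac{a_k}{z-z_k}.$$
There are $n$ nodes in total and $\tau\ge n/\kappa$. By (F1) and Cauchy–Schwarz, $\sum_k|a_k|\le\sqrt\kappa\|h\|$.

Partition $\mathcal I$ into at most $\lceil2\pi/\delta\rceil$ subarcs, each within distance $\delta/2$ of its midpoint $w$. On each subarc, impose $\sum_ka_k(z_k-w)^l=0$ for $0\le l<p$, summing over its nodes. The solutions form a subspace of the stated dimension. In the expansion
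$$\frac1{z-z_k}=\sum_{l\ge0}\frac{(z_k-w)^l}{(z-w)^{l+1}},$$
the terms with $l<p$ cancel. The others sum to at most $2^{1-p}/\delta$ in modulus. Finally, $|1-B|\le2$. ∎

### A.2 Proof of Lemma 1

The identity is the matrix determinant lemma. Removing $x_0x_0^\top$ from $G_{S+1}$ can only increase $x_{S+1}^\top(\alpha I+G_{S+1})^{-1}x_{S+1}$. By stationarity, the result has the law of $x_S^\top(\alpha I+G_S)^{-1}x_S$. ∎

### A.3 Proof of Proposition 1

**Step 1: passing to complex Gaussians.** Let $P=\sum_{\mathbf k}a_{\mathbf k}\zeta^{\mathbf k}$ be a real homogeneous polynomial. At a standard circular complex Gaussian vector, its second absolute moment is $\sum_{\mathbf k}a_{\mathbf k}^2\,\mathbf k!$. At a standard real Gaussian vector, this sum is the squared norm of its top Hermite component. So the real second moment is at least the complex one.

Apply this to each maximal minor of $\tilde X$. By Cauchy–Binet,
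$$\mathbb E\det\tilde X\tilde X^\top\ge\mathbb E\det ZZ^*,$$
where $Z$ is circular complex Gaussian with the same covariance as $\tilde X$. Such a $Z$ is given by (5) with all $\zeta_k$ independent and circular.

**Step 2: expanding the determinant.** Let $Y$ have columns $\phi(z_k)\zeta_k$, and let $U$ have columns $u_k$. Then $ZZ^*=Y\Pi Y^*$, where $\Pi=U^*U$ is an orthogonal projection of rank $S$ in $\mathbb C^N$.

For $|J|=d$, let $p_J$ be the coefficient of $\prod_{k\in J}t_k$ in $\det\sum_kt_k\Phi_k$. This coefficient is multilinear in $(\Phi_k)_{k\in J}$, and for rank-one arguments it is the squared modulus of a determinant. Hence
$$\mathbb E|\det Y_J|^2=p_J\prod_{k\in J}(S+\tau_k),$$
and in particular $p_J\ge0$. Expand $\det Y\Pi Y^*$ by Cauchy–Binet. The cross terms have mean zero, because the columns of $Y$ are independent and invariant under phase rotation. Therefore
$$\mathbb E\det ZZ^*\ge S^d\sum_{|J|=d}p_J\det\Pi_{JJ}.\tag{6}$$

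**Step 3: a doubly stochastic completion.** The projection $I-\Pi$ has rank $d$. It is thus the Gram matrix of vectors $v_k\in\mathbb C^d$ with $\sum_kv_kv_k^*=I_d$. By Lemma 2,
$$\|v_k\|^2=1-\|u_k\|^2=\frac{\tau_k}{S+\tau_k}=\operatorname{tr}\Phi_k .$$
The numbers $s_k=(S-\tau_k)/(S+\tau_k)$ sum to $N-2d=S-d$. They are nonnegative because $S\ge\Lambda$. So the matrices
$$M_k=\Phi_k\oplus v_kv_k^*\oplus\frac{s_k}{S-d}I_{S-d}$$
satisfy the hypotheses of (F2). If $S=d$, all $s_k$ vanish and the last block is omitted.

The third factor of $\det\sum_kt_kM_k$ has nonnegative coefficients summing to one. Writing $q_{J'}=|\det(v_k)_{k\in J'}|^2$, we obtain
$$e^{-N}\le\sum_Jp_J\sum_{J'\cap J=\varnothing}q_{J'}=\sum_Jp_J\det\Big(I_d-\sum_{k\in J}v_kv_k^*\Big)=\sum_Jp_J\det\Pi_{JJ}.$$
The two equalities are Cauchy–Binet and Sylvester's determinant identity. With (6), this proves the first claim. The second follows from Lemmas 2(c) and 3(b), since $N\le2S$. ∎

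### A.4 Proof of Proposition 2

**Step 1: normalization.** Set $y_t=D^{-1}\xi_t$, so that $y_{t+1}=Ty_t+D^{-1}w_{t+1}$, with the noise restricted to the first $n$ coordinates. We have $bb^\top\preceq\|Db\|^2D^{-2}$. By (2),
$$\operatorname{Cov}(y_t)\succeq\|Db\|^{-2}\sum_{k\ge0}T^kbb^\top(T^k)^\top=\|Db\|^{-2}I .$$
Consequently,
$$F_1(S_1)\le\mathbb E\log\det\Omega+Cd,\qquad\Omega=D^{-2}+\sum_{t=0}^{S_1-1}y_ty_t^\top.\tag{7}$$
By (F4), $\|(I-zT)^{-1}\|\le Cd$ on $\mathbb T$. The spectral density of $y$ thus has norm at most $Cd^2$. Hence $\mathbb E\|y_t\|^2\le Cd^3$ and $\mathbb E\operatorname{tr}\Omega\le Cd^4$. It remains to find linearly many exponentially small eigenvalues of $\Omega$.

**Step 2: the later sections have essentially one input.** Let $j_0=\lfloor\varepsilon d/(32\kappa)\rfloor$, and use primes for the cascade of sections $j>j_0$. Its pair $(T',b')$ also satisfies (2), and
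$$y'_{t+1}=T'y'_t+b'\nu_t+(D')^{-1}w'_{t+1}.$$
Here $\nu_t$ is the output of section $j_0$ when $\nu^0=0$. It is a linear functional of $y_t$ of norm at most one, so its spectral density is at most $Cd^2$. Define
$$\hat y_t=\sum_{k\ge0}(T')^kb'\nu_{t-1-k}.$$
Applying (F4) to $T'$ gives
$$\mathbb E\|y'_t-\hat y_t\|^2\le Cd^3e^{-2\eta j_0}.\tag{8}$$

Let $\hat Y=[\hat y_{S_1-1},\dots,\hat y_0]$. For complex vectors $v$ and $\chi$, put $h_v(z)=v^\top(I-zT')^{-1}b'$ and $\chi(z)=\sum_{t<S_1}\chi_tz^t$. By (2) and equality of dimensions, $v\mapsto h_v$ is an isometry onto $\mathcal H(\boldsymbol\lambda')$. The variable $v^\top\hat Y\chi$ is an output of the filter $h_v\chi$ applied to $\nu$. Therefore
$$\mathbb E|v^\top\hat Y\chi|^2\le Cd^2\int|h_v\chi|^2.\tag{9}$$

**Step 3: counting dimensions.** Passing to $\boldsymbol\lambda'$ removes at most $2j_0+2$ eigenvalues, so $\tau'\ge\tau-\varepsilon d/8$. The Lipschitz constant of $\tau/d$ is bounded in terms of $\rho$. Also $\Lambda-S_1\ge\varepsilon d/2$. Hence there is a closed arc $\mathcal I_1$ of length $a=a(\rho,\varepsilon)\in(0,1/4]$ on which
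$$\tau'\ge S_1+\varepsilon d/4 .$$
Set
$$\delta=\frac{a\varepsilon}{16\kappa},\qquad p=\Big\lfloor\frac{a\varepsilon\delta d}{288}\Big\rfloor,\qquad\mathcal I_2=\{z\in\mathbb T:\operatorname{dist}(z,\mathcal I_1)\ge2\delta\}.$$
Then $|\mathcal I_2|\ge1-a-\delta$.

Apply Lemma 4 to $\mathcal H(\boldsymbol\lambda')$ and $\mathcal I_1$, obtaining a space $E_1$ of vectors $v$. Apply it also to $\mathcal I_2$ and the polynomials of degree below $S_1$, whose group delay is identically $S_1$. This gives a space $E_2$ of vectors $\chi$. Since $S_1\le\kappa d$,
$$\dim E_1+\dim E_2-S_1\ge\frac{a\varepsilon d}4-\delta S_1-\frac{18p}\delta\ge\frac{a\varepsilon d}8.\tag{10}$$

Every point of $\mathbb T$ is at distance at least $\delta$ from one of the two arcs. Thus $\int|h_v\chi|^2\le C4^{-p}$ for unit $v\in E_1$ and unit $\chi\in E_2$. Let $\Psi$ be the sum of $|v^\top\hat Y\chi|^2$ over fixed orthonormal bases of $E_1$ and $E_2$. By (9), $\mathbb E\Psi\le Cd^44^{-p}$.

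**Step 4: small eigenvalues.** By (10), the random subspace
$$E=\{v\in E_1:\ v^\top\hat Y\chi=0\text{ for all }\chi\perp E_2\}$$
has dimension at least $r=\lceil a\varepsilon d/8\rceil$. Every unit $v\in E$ satisfies $\|v^\top\hat Y\|^2\le\Psi$. Extend these vectors by zero on the first $j_0$ sections. By Courant–Fischer, the $r$-th smallest eigenvalue $\mu_r$ of $\Omega$ satisfies
$$\mu_r\le e^{-2\eta j_0}+2\Psi+2\sum_{t=0}^{S_1-1}\|y'_t-\hat y_t\|^2 .$$
With (8), this gives $\mathbb E\mu_r\le e^{-cd}$. Since $\det\Omega\le\mu_r^r(\operatorname{tr}\Omega)^{n-r}$, Jensen's inequality yields
$$\mathbb E\log\det\Omega\le-crd+Cd\log d .$$
Substituting into (7) completes the proof. ∎

### A.5 Proof of Theorem 1

By rescaling the states, assume $\sigma=1$. Use environment (4) with $\alpha=e^{c_1d/2}$. Part 1 follows from Section 4.2 and $\mathbb E\|A-W_\star\|_F^2=n/\alpha$.

**Step 1: exponential leverage.** In this step $F_\alpha$ refers to the amplified cascade. Proposition 2 gives
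$$F_\alpha(S_1)\le F_1(S_1)+d\log\alpha\le-c_1d^2/2 .$$
The peak group delay of the cascade is at most $\Lambda$. At $S_0=\lceil\Lambda\rceil$, Proposition 1 therefore gives $F_\alpha(S_0)\ge F_0(S_0)\ge-Cd$. By Lemma 1,
$$F_\alpha(S_1+1)-F_\alpha(S_1)\ge\frac{F_\alpha(S_0)-F_\alpha(S_1)}{S_0-S_1}\ge c_2d$$
for some $c_2>0$.

By Lemmas 2(c) and 3(c), each of the two log-determinants on the left is within $c_2d/4$ of its mean, except with probability $e^{-cd}$. By stationarity, with probability at least $1-e^{-cd}$,
$$\ell:=\xi_S^\top H_0^{-1}\xi_S\ge e^{c_2d/3},\qquad H_0=\alpha I+\sum_{t=S-S_1}^{S-1}\xi_t\xi_t^\top.\tag{11}$$
If $\gamma$ is finite, its definition implies $\xi_S\xi_S^\top\preceq(\gamma K/S)H_0$. Hence $\gamma\ge\ell/K$.

**Step 2: the posterior of the readout.** Reveal the entire path $(\xi_t)_{t\in\mathbb Z}$ to the learner. Write $x_t^\circ$ and $w_t^\circ$ for the remaining coordinates of the state and noise. The rest of the support is equivalent to
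$$x^\circ_{t+1}-A_*x^\circ_t=\mathbf e\,g^\top\xi_t+w^\circ_{t+1}\qquad(0\le t<S),$$
together with the initial state
$$x_0^\circ=\mathsf Ng+\sum_{j\ge0}A_*^jw^\circ_{-j},\qquad\mathsf N=\sum_{j\ge0}A_*^j\mathbf e\,\xi_{-1-j}^\top .$$
The noise terms are independent of one another and of $(g,\xi)$. The noise in $x_0^\circ$ has covariance at least $I$. So the posterior of $g$ is Gaussian, with precision
$$H_1\preceq\alpha I+\sum_{t=0}^{S-1}\xi_t\xi_t^\top+\mathsf N^\top\mathsf N .$$
Since $\|A_*\|\le\rho$, Cauchy–Schwarz gives
$$\mathsf N^\top\mathsf N\preceq\frac1{1-\rho}\sum_{j\ge0}\rho^j\xi_{-1-j}\xi_{-1-j}^\top .$$
Put $m=S_1-S\ge\varepsilon d/3$. From $\mathbb E\|\xi_t\|^2\le Cd^3e^{2\eta d}$ and (3),
$$\mathbb E\sum_{j\ge m}\rho^j\|\xi_{-1-j}\|^2\le Cd^3e^{-\eta d}.$$
Except with probability $e^{-cd}$, this sum is at most $1\le\alpha$. In that case $H_1\preceq\frac2{1-\rho}H_0$.

**Step 3: prediction.** On this event and (11), the posterior law of $g^\top\xi_S$ is Gaussian with variance at least $\frac{1-\rho}2e^{c_2d/3}$. The component of $Ax_S$ along $(0,\mathbf e)$ equals $g^\top\xi_S$ plus an observed quantity. Bounding the Gaussian density shows that any predictor $\hat x$ satisfies $\|\hat x-Ax_S\|\le e^{c_2d/12}$ with conditional probability at most $Ce^{-c_2d/12}$.

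Take $\hat x=\mathbb E_{A'\sim Q}A'x_S$; if this mean does not exist, the risk is infinite. Jensen's inequality gives $KR_K(Q)\ge\|\hat x-Ax_S\|^2$ for all $K$. A union bound proves part 2. ∎

### A.6 Proof of Theorem 2

Put $\beta=S/(S-\Lambda)$, $n_\rho=d/(1-\rho)$ and
$$L=\frac1K\sum_{t=S}^{S+K-1}x_t^\top G_S^{-1}x_t .$$
Steps 1–3 show that
$$\mathbb E\log(1+L)\le C\beta\min\{K,\sqrt{n_\rho}\}.\tag{12}$$

**Step 1: short horizons.** Let $S_0=\lceil\Lambda\rceil$, so that $S-S_0\ge(S-\Lambda)/2\ge1$. Set $\ell=x_{S-1}^\top G_{S-1}^{-1}x_{S-1}$. Jensen's inequality gives $F_0(S)\le d\log S$. By Lemma 1 and Proposition 1,
$$\mathbb E\log(1+\ell)\le\frac{F_0(S)-F_0(S_0)}{S-S_0}\le\frac{d\log(S/S_0)+CS_0}{S-S_0}\le C\beta.\tag{13}$$
Also $1+KL\le\det G_{S+K}/\det G_S$. Another use of Lemma 1 gives $\mathbb E\log(1+L)\le C\beta K$.

**Step 2: the least eigenvalue and a gradient.** Let $\mu$ be the least eigenvalue of $\tilde X\tilde X^\top$, with real unit eigenvector $v$. We claim that
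$$\mathbb E\log(1+1/\mu)\le C\beta\sqrt{n_\rho}.\tag{14}$$
Since $\mu$ is nondecreasing in $S$ and $\beta\ge1$, it suffices to treat $S\le\lceil3\Lambda\rceil$. Then $N=S+d\le Cn_\rho$.

Write $\tilde X=\sum_i\mathsf g_iB_i$, where the $\mathsf g_i$ are the scalar coordinates of the blocks in Lemma 2(c) and the $B_i$ are deterministic. Let $\omega$ be the exterior product of the rows of $\tilde X$. Its coordinates are the maximal minors, and $\|\omega\|^2=\det\tilde X\tilde X^\top$.

Each coordinate has degree at most two in block $j$. The Hermite expansion therefore gives $\mathbb E_j\|\nabla_j\omega\|^2\le2\,\mathbb E_j\|\omega\|^2$, where the gradient norm is Hilbert–Schmidt. By Cauchy–Schwarz and Lemma 3(a),
$$\mathbb E\Big(\frac{\|\nabla_j\omega\|^2}{\|\omega\|^2}\Big)^{1/10}\le\bigg[\mathbb E\Big(\frac{\|\nabla_j\omega\|^2}{\mathbb E_j\|\omega\|^2}\Big)^{1/5}\ \mathbb E\Big(\frac{\mathbb E_j\|\omega\|^2}{\|\omega\|^2}\Big)^{1/5}\bigg]^{1/2}\le C .$$
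Thus $\Upsilon=\|\nabla\omega\|^2/\|\omega\|^2$ satisfies $\mathbb E(1+\Upsilon)^{1/10}\le CN$, and so
$$\mathbb E\log(1+\Upsilon)\le C\log N.\tag{15}$$

Express $x_{S-1}$ as the minimum-norm linear combination of $x_0,\dots,x_{S-2}$. This yields a real unit vector $\chi\in\ker\tilde X$ with $\chi_{S-1}^2=1/(1+\ell)$.

At the realized value of $\tilde X$, rotate its rows so that they are orthogonal and the first is $v^\top\tilde X$. This changes $\omega$ only by a sign. Pair $\partial_i\omega$ with the unit exterior product of $\chi$ and the normalized rows $2,\dots,d$. Only the term that differentiates the first row survives, and its modulus is $|v^\top B_i\chi|\,\|\omega\|/\sqrt\mu$. Hence
$$\mu\Upsilon\ge\sum_i(v^\top B_i\chi)^2=\int\psi|\chi|^2,\qquad\psi=v^\top fv,\quad\chi(z)=\sum_t\chi_tz^t.\tag{16}$$
The equality follows from Lemma 2(a) for all deterministic real $v$ and $\chi$. It therefore holds pointwise for our random choices.

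**Step 3: bounding the integral below.** Jensen's formula gives $\int\log|\chi|^2\ge-\log(1+\ell)$. Also $\int\log^+|\chi|^2\le\int|\chi|^2=1$. Therefore
$$\int\log^-|\chi|^2\le\mathsf h:=1+\log(1+\ell).$$

By the Fejér–Riesz theorem, $\psi=|p/q|^2$ on $\mathbb T$. Here $q(z)=\det(I-zA)$, and $p$ has degree below $d$ and no zeros in the open disc. Since $\int\psi=1$, some $z_0\in\mathbb T$ has $\psi(z_0)\ge1$. Set $s=n_\rho^{-1/2}$ and $z_1=(1-s)z_0$. The linear factors of $p$ and $q$ obey, respectively,
$$|1-az_1|\ge(1-s/2)\,|1-az_0|\quad(|a|\le1),$$
$$|1-az_1|\le\Big(1+\frac s{1-\rho}\Big)|1-az_0|\quad(|a|\le\rho).$$
It follows that $|p(z_1)/q(z_1)|^2\ge e^{-4sn_\rho}$.

The Poisson kernel $\mathcal P$ at $z_1$ is at most $2/s$. Jensen's inequality and the subharmonicity of $\log|p/q|$ give
$$\int\psi|\chi|^2\ge\frac s2\exp\int\mathcal P\log(\psi|\chi|^2)\ge\frac s2\exp\Big(-4sn_\rho-\frac{2\mathsf h}s\Big)\ge e^{-C\mathsf h\sqrt{n_\rho}}.$$
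By (16), $1+1/\mu\le(1+\Upsilon)e^{C\mathsf h\sqrt{n_\rho}}$. Now (13) and (15) prove (14).

Finally, $L\le\mu^{-1}K^{-1}\sum_{t=S}^{S+K-1}\|\tilde x_t\|^2$, and $\mathbb E\|\tilde x_t\|^2=d$. Thus
$$\mathbb E\log(1+L)\le\mathbb E\log(1+1/\mu)+\log(1+d)\le C\beta\sqrt{n_\rho}.$$
This completes the proof of (12).

**Step 4: alignment and risk.** Bounding a largest eigenvalue by a trace gives $\gamma\le SL$, which proves the first claim.

Let $X=[x_0,\dots,x_{S-1}]$ and $\Xi=[w_1,\dots,w_S]$. From (1),
$$M-A=[\Xi,\ \sigma(W-A)V^{-1/2}]\,[X,\ \sigma V^{-1/2}]^\top H^{-1}.$$
Hence, for every $x$,
$$\mathbb E_{A'\sim Q}\|(A'-A)x\|^2=\|(M-A)x\|^2+\sigma^2d\,x^\top H^{-1}x\le\big(\|\Xi\|^2+\sigma^2\Delta+\sigma^2d\big)\,x^\top G_S^{-1}x .$$
The least-squares error $\Xi X^\top G_S^{-1}$ obeys the same bound with $\Delta=0$. In both cases,
$$\frac{R_K(Q)}{\sigma^2d}\le\frac{\|\Xi\|^2/\sigma^2+\Delta+d}d\,(1+L).$$
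Since $\Xi$ has i.i.d. Gaussian entries and $S\ge d$, we have $\mathbb E\|\Xi\|^2\le C\sigma^2S$. Taking logarithms and applying Jensen's inequality and (12) finishes the proof. ∎

### A.7 Proof of Corollary 1

Suppose $s<\kappa$. Take all eigenvalues equal to $\rho$, so that $\Lambda=\kappa d$. Apply Theorem 1 with $\varepsilon$ small enough that $s\le(1-\varepsilon)\kappa$. The log-ratio is always nonnegative, and it is $\Omega(d)$ with probability $1-o(1)$. Its supremum over tasks is at least its average over the environment.

For the norm-restricted class, also take $\varepsilon<\varepsilon_0$ and condition the environment on $\|A\|\le1+\varepsilon_0$. By part 1 of Theorem 1, this event has probability $1-o(1)$.

If $s>\kappa$, apply Theorem 2 to least squares. Since $\Lambda\le\kappa d$, the ratio $S/(S-\Lambda)$ is bounded uniformly in $A$ for large $d$. ∎
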